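# A Polynomial Time Approximation Scheme for the Consensus of k-Clusterings under Every Divisible Invariant Metric

Claude

*Autonomous unpublished manuscript*

## Abstract

Consensus Clustering can be posed for any metric on clusterings, but its approximation schemes have been designed one metric at a time. We give a single scheme for the case in which the inputs and the output have at most a fixed number $k$ of clusters. The metric needs two properties. It must be *invariant* under renaming the items. It must also be *divisible*: exchanging far fewer items between two clusters costs far less.

Without evaluating the metric, the algorithm lists polynomially many clusterings. Every $k$-clustering has a counterpart in the list with the same cluster sizes and, up to a factor $1\pm\gamma$, the same distance to each input. PTASes follow for the median, the centre and many other objectives. Under a stronger form of divisibility, which the usual metrics satisfy, the unconstrained median has a randomised scheme running in near-linear time.

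Divisibility also gives a dichotomy for the centre problem. Suppose that an invariant, scale-free, efficiently computable metric is not divisible. Then, over the invariant metrics within some constant factor of it, the trivial ratio 2 is optimal unless FPT = W[1].

## 1 Introduction

We show that a near-optimal consensus of $k$-clusterings can be found in polynomial time, for fixed $k$, under any metric that is invariant and divisible. There are three reasons to want such a result.

**Application.** There is no agreed way to compare two clusterings. Approximation algorithms have concentrated on the Mirkin metric, which counts disagreeing pairs. Practitioners also optimise the variation of information [17, 22], normalised mutual information [20] and the adjusted Rand index [14], generally by heuristics. For an arbitrary metric, the standard guarantee is the factor 2 obtained by returning the best input.

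**Answering a theoretical question.** Coleman and Wirth [10] define Consensus Clustering for a general metric $\Delta$. They then prove, for the Mirkin metric, that bounding the number of clusters yields a PTAS. Their proof passes through Correlation Clustering, and so depends on the objective being a sum over pairs. We ask which properties of $\Delta$ are actually needed. For inputs with boundedly many clusters, we find a simple sufficient condition. For the centre objective it is also necessary, in the sense of Theorem 3.

**Theoretical techniques.** A general metric has no formula to expand or linearise. We work instead with its symmetry, which bounds the cost of certain exchanges of items. We then join two similar contingency tables by a short sequence of cheap exchanges. This reduces the problem to a question about set systems in which the metric does not appear.

## 2 Background

### 2.1 Problem definitions

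Let $V$ be a set of $n$ items, and let $k\ge2$. A *labelling* is a map $z:V\to[k]$. Its *classes* are the sets $z^{-1}(b)$, which may be empty, and its *size vector* lists their sizes. The *table* of a pair $(z,y)$ is the matrix with entries $|z^{-1}(b)\cap y^{-1}(c)|$.

We allow a metric to vanish on distinct labellings. Metrics on labellings therefore include metrics on clusterings with at most $k$ clusters, on strings over a $k$-letter alphabet, and on subsets of $V$.

A metric $\Delta$ is *invariant* if $\Delta(z\circ\pi,y\circ\pi)=\Delta(z,y)$ for every permutation $\pi$ of $V$. Equivalently, $\Delta(z,y)$ depends only on the table.

Given inputs $y^1,\dots,y^m$, the *median* problem is to minimise $\sum_i\Delta(z,y^i)$. The *centre* problem is to minimise $\max_i\Delta(z,y^i)$. When we optimise, we assume that $\Delta$ can be evaluated in polynomial time to any fixed relative accuracy.

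A *$(b,b')$-swap of size $t$* takes $t$ items labelled $b$ and $t$ items labelled $b'$ and exchanges their labels. Let $s_z(b,b',t)$ be the distance by which this moves $z$. For invariant $\Delta$, it depends on $z$ only through its size vector.

**DEFINITION 1.** *Let $0<\delta\le1$. An invariant metric is* $(\epsilon,\delta)$-divisible *if*
$$s_z(b,b',u)\le\epsilon\, s_z(b,b',t)$$
*whenever $u\le\delta t$ and classes $b$ and $b'$ of $z$ each have at least $2t$ items. It is* strongly $(\epsilon,\delta)$-divisible *if, under the same conditions, relabelling $u$ items from $b$ to $b'$ moves $z$ by at most $\epsilon\,s_z(b,b',t)$.*

A metric defined for every $n$ is *(strongly) divisible* if each $\epsilon>0$ has a $\delta$ that works for all $n$. Our algorithms are given this $\delta$.

The two ends of a swap reach a common labelling when $u$ items of each are relabelled from $b$ to $b'$. So strong $(\epsilon,\delta)$-divisibility implies $(2\epsilon,\delta)$-divisibility. The discrete metric is invariant but not divisible.

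Finally, $\Delta$ is *scale-free* if replacing every item by $R$ copies multiplies all distances by a positive factor that depends only on $n$ and $R$.

### 2.2 Our observations

The paper grows from the following consequence of symmetry.

**LEMMA 1.** *Let $\Delta$ be invariant. Suppose that one class of $x$ contains $t$ items that $z$ labels $b$ and $t$ items that $z$ labels $b'$. Then $s_z(b,b',t)\le2\Delta(x,z)$.*

*Proof.* Let $z'$ be the result of swapping these items. The pairs $(x,z)$ and $(x,z')$ have the same table, so $\Delta(z,z')\le\Delta(z,x)+\Delta(x,z')=2\Delta(x,z)$. ∎

Divisibility then makes much smaller swaps negligible in comparison with $\Delta(x,z)$. This leads to our main result.

**THEOREM 1.** *Given labellings $y^1,\dots,y^m$ and $\delta\in(0,1]$, a deterministic algorithm computes a list of labellings in time $(knm)^{O(k^4\delta^{-2}\log(k/\delta))}$, with the following property. For every invariant $(\epsilon,\delta)$-divisible metric $\Delta$ and every labelling $z$, the list contains a labelling $z'$ with the same size vector as $z$ such that*
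$$|\Delta(z',y^i)-\Delta(z,y^i)|\le4k^4\epsilon\,\Delta(z,y^i)\qquad\text{for every } i.$$

**COROLLARY 1.** *Fix $k,r,p$ and a divisible invariant metric. Let $\Phi:\mathbb R_{\ge0}^m\to\mathbb R_{\ge0}$ be nondecreasing and polynomial-time computable, with $\Phi(cd)\le c^p\Phi(d)$ for $c\ge1$. Consider choosing $r$ labellings, with size vectors from a given set, to minimise $\Phi(d)$, where $d_i$ is the distance from $y^i$ to the nearest chosen labelling. This problem has a PTAS.*

*Proof.* Try all $r$-tuples of list members that have permitted size vectors. ∎

The corollary covers the median, the centre, the Fréchet mean, and their versions with outliers or prescribed cluster sizes. The median can also be approximated much faster.

**THEOREM 2.** *Fix $k$, $\gamma>0$ and a strongly divisible invariant metric. The median problem, without size constraints, has a randomised algorithm with expected ratio $1+\gamma$. It uses $O(nm(\log n)^{c})$ steps and evaluations of $\Delta$, for a constant $c$.*

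Since $(\log n)^c=O_c(n^{0.01})$, this is an efficient PTAS (EPTAS).

For the converse, note that an invariant metric on $n$ items can be written out as $n^{O(k^2)}$ values, one per table. Let CENTRE$(\Delta,D)$ be the centre problem for an invariant metric $\Delta'$ that is supplied with the input and satisfies $\Delta\le\Delta'\le D\Delta$. Returning any input is a 2-approximation.

**THEOREM 3.** *Fix $k$. Let $\Delta$ be invariant and scale-free, with rational values computable in polynomial time.*

1. *If $\Delta$ is divisible, then CENTRE$(\Delta,D)$ has a PTAS for every $D$.*
2. *Otherwise, for some $D$, no polynomial-time algorithm for CENTRE$(\Delta,D)$ has ratio below 2, unless FPT = W[1].*

### 2.3 Applications

Divisibility is checked by a calculation on a $2\times2$ table. The Appendix recalls the following metrics and makes these calculations.

**PROPOSITION 1.** *The following invariant metrics are strongly divisible:*

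- *the Hamming and Jaccard distances;*
- *the Mirkin and pair-counting Jaccard distances;*
- *the variation of information (VI) and its normalised form;*
- *the misclassification, van Dongen and $\chi^2$ distances.*

Directly from the definition, both forms of divisibility are preserved by sums, maxima and powers in $(0,1]$. They also pass to any invariant metric within a constant factor.

For two of these metrics, we can drop the bound on the number of clusters in the inputs.

**COROLLARY 2.** *Fix $k$ and $\gamma>0$, and let $\Delta$ be the Mirkin metric or VI. Given arbitrary input clusterings, one can compute in polynomial time a list with the following property. Every clustering with at most $k$ clusters has a counterpart in the list with the same cluster sizes and, up to a factor $1\pm\gamma$, the same distance to each input.*

This recovers the PTAS for $k$-Consensus Clustering.

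Because sizes are preserved exactly, the guarantee also survives division by any positive function of the two size vectors. It therefore extends to some losses that are not metrics. One minus the adjusted Rand index is the Mirkin distance divided by its expectation under a random permutation of the items. One minus the normalised mutual information, with arithmetic-mean normalisation, is VI divided by the sum of the two entropies.

### 2.4 Prior work

Table 1 places our results among the schemes known to us.

| Metric | Median | Centre |
|---|---|---|
| Hamming | exact | PTAS [16]; no EPTAS [11] |
| Jaccard | PTAS [9]; EPTAS (∗) | PTAS [7] |
| Mirkin | PTAS [5, 10, 15] | PTAS (∗) |
| any divisible invariant metric | PTAS (∗) | PTAS (∗) |
| any strongly divisible invariant metric | EPTAS (∗) | PTAS (∗) |

*Table 1: Approximation schemes for fixed $k$. Entries marked (∗) follow from this paper. The negative result assumes FPT ≠ W[1].*

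The three Mirkin schemes were found independently, by Coleman and Wirth [10], Bonizzoni *et al.* [5], and Karpinski and Schudy [15]. When the number of clusters is unrestricted, the Mirkin median is APX-hard [6]. The ratio 4/3 of Ailon *et al.* [1] for that problem was recently lowered to about 1.21 by Azgor *et al.* [3].

The Jaccard median scheme of Chierichetti *et al.* [9] has an exponent that grows with the accuracy, and Theorem 2 removes this dependence. The lower bound of Cygan *et al.* [11] shows that it cannot be removed from Theorem 1, unless FPT = W[1].

Among general frameworks, Carmel *et al.* [8] obtain ratios below 2 for several metrics on rankings. The list in Theorem 1 resembles the approximate Pareto sets of Papadimitriou and Yannakakis [18]. Their general size bound, however, is exponential in the number of objectives, which here is $m$.

### 2.5 Outline of paper

Section 3 explains the ideas, and Section 4 gives the algorithms. Section 5 proves Theorems 1 and 2, and Section 6 proves Theorem 3. The remaining proofs are in the Appendix.

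## 3 Proof Techniques

### 3.1 Imitation

Coleman and Wirth guess the table between a provisional clustering and the optimum, and rebalance to meet it. We begin in the same way, with an input $x$ as the provisional clustering. Inside each class of $x$, we aim for the following.

**DEFINITION 2.** *A set $G$* $\eta$-imitates *a set $F$ on a set $N$ if $|G|=|F|$ and*
$$\big||G\cap N|-|F\cap N|\big|\le\eta\max(|F|,|N|).$$

Here $F$ will be a piece of the target, and $N$ a piece of an input. The maximum in the definition serves two purposes. It makes imitation automatic when the two sizes are very different. It also guarantees that the error is small relative to at least one of the two sets. In the analysis, we repair the error by a swap in the target if $F$ is the larger set, and by a swap *in the input* if $N$ is larger.

The elementary repairs are the familiar $2\times2$ moves on contingency tables [12]. The work lies in ordering them so that each is both feasible and cheap.

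### 3.2 Finding imitations

For a large piece, a constant number of input classes suffice to predict all its intersections. This is the weak regularity argument of Frieze and Kannan [13], in the general form of Trevisan *et al.* [21]. We realise the predictions by linear programming and rounding, as in Arora *et al.* [2].

Rounding is too noisy for a piece of logarithmic size. We show instead that such a piece has an imitation within a small pool of items, which we search exhaustively. Li *et al.* [16] make a similar division into two cases for Closest String.

For the median, it is enough to be accurate on most inputs. There we condition on a few random inputs, in the manner of correlation rounding [4].

## 4 The Algorithms

### 4.1 The list

Put
$$\eta=\delta/3,\qquad\theta=\eta/(4k),\qquad M=km,\qquad L_0=3\theta^{-2}\ln(4k(M+1)).$$
For $L\ge1$, let $q_L=\lceil ekL\theta^{-2}(2M)^{1/(\theta L)}\rceil$. For a function $g$ on items, write $g(N)=\sum_{v\in N}g(v)$.

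To *guess* is to try every possibility. The list holds the output of every sequence of guesses that can be completed. We describe the guesses in terms of a target $z$.

**Phase Zero:** Guess an input $x$. Each class $U$ of $x$ is treated separately, and the results are combined. The *tests* for $U$ are its intersections with the classes of the inputs, so there are at most $M$ of them.

Guess the size $L_b$ of each *piece* $F_b=U\cap z^{-1}(b)$, and let $F_r$ be a largest piece. A label $b\ne r$ is *small* if $L_b\le L_0$, and *large* otherwise.

**Phase One:** Fix a cyclic order on $U$. For each small $b$ with $L=L_b\ge1$, guess:

1. a union $W$ of at most $1/\theta$ tests, each of size at most $L/\theta$;
2. a cyclic interval $J$ of $\min(|U|,q_L)$ items;
3. a set $G_b\subseteq W\cup J$ of size $L$.

The sets $G_b$ must be disjoint. If $L_b=0$, then $G_b=\emptyset$.

**Phase Two:** For each large $b$, guess a *predictor* $g_b=\theta\sum_j\pm\mathbf 1_{N_j}$, where the sum is over at most $\theta^{-2}$ tests, with repetition allowed.

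**Phase Three:** Assign the remaining items fractionally to $r$ and the large labels. The fractions $f_b(v)$ must satisfy, for every large $b$ and every test $N$,
$$f_b(U)=L_b,\qquad|f_b(N)-g_b(N)|\le\theta\max(L_b,|N|).\tag{4.1}$$
Round the assignment so that, for every large $b$,
$$\big||G_b\cap N|-f_b(N)\big|\le\theta L_b\quad\text{for every test $N$, and for $N=U$.}\tag{4.2}$$
Finally, rebalance. Move any surplus items of the large labels to $G_r$, and then fill any deficits from $G_r$.

### 4.2 The median

Suppose that $\Delta$ is strongly $(\epsilon,\delta)$-divisible. Put $\Lambda=\lceil27k^3/(\epsilon\delta^2)\rceil$ and $S=\Lambda^3$. Let $\Gamma$ consist of $0$ and the numbers $\lceil(1+\delta/6)^j\rceil\le n$, for $j\ge0$.

1. Choose $\tau$ uniformly from $\{0,\dots,S-1\}$. Draw inputs $x,w^1,\dots,w^\tau$ uniformly and independently. The classes of their common refinement are the *atoms*.
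2. Enumerate all ways to prescribe how many items of each atom receive each label, such that in each atom all the counts but at most one lie in $\Gamma$.
3. For each prescription, draw a uniformly random labelling that obeys it. Return the cheapest of these.

## 5 Analysis of the Algorithms

In Sections 5.1–5.3 we fix $z$, $x$ and a class $U$ of $x$, and we assume that the sizes were guessed correctly.

### 5.1 Phase One

**LEMMA 2.** *Let $F,R\subseteq U$ be disjoint, with $|F|=L\ge1$ and $|R|\ge|U|/k$. Then some set $G\subseteq F\cup R$ of the form guessed in Phase One $\theta$-imitates $F$ on every test.*

*Proof.* If $|U|\le q_L$, take $G=F$. Assume otherwise.

On a test with more than $L/\theta$ items, every set of size $L$ is a $\theta$-imitation of $F$. Call the other tests *short*.

Start with $W=\emptyset$. While some short test contains more than $\theta L$ items of $F\setminus W$, add it to $W$. This happens fewer than $1/\theta$ times.

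By averaging, some interval $J$ has $|J\cap R|\ge q_L/k\ge L$. Let $Q$ be a uniformly random subset of $J\cap R$ of size $|F\setminus W|$, and let $j=\lceil\theta L\rceil$. For a short test $N$,
$$\Pr[|Q\cap N|\ge j]\le\binom Lj\Big(\frac{|N|}{|J\cap R|}\Big)^j\le\Big(\frac e\theta\cdot\frac{kL}{\theta q_L}\Big)^j\le\frac1{2M}.$$
So some $Q$ meets every short test in fewer than $\theta L$ items.

Take $G=(F\cap W)\cup Q$. On a short test, the error is $|Q\cap N|-|(F\setminus W)\cap N|$, which is a difference of two numbers in $[0,\theta L]$. ∎

Apply the lemma to each nonempty small piece in turn, with $R$ the current piece labelled $r$. After each application, replace $F$ by $G$, and replace $R$ by $(R\cup F)\setminus G$. The sizes and the large pieces do not change.

Hence Phase One can guess imitations of all the small pieces that are disjoint from each other and from the large pieces.

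### 5.2 Phase Two

**LEMMA 3.** *For each nonempty $F\subseteq U$, some predictor $g$ satisfies $\big|g(N)-|F\cap N|\big|\le\theta\max(|F|,|N|)$ for every test $N$.*

*Proof.* Start with $g=0$, so that $\|\mathbf 1_F-g\|_2^2=|F|$. If a test $N$ violates the bound, add $\pm\theta\mathbf 1_N$ to $g$, with the sign of $|F\cap N|-g(N)$. The squared norm falls by more than
$$2\theta^2\max(|F|,|N|)-\theta^2|N|\ge\theta^2|F|.$$
There are therefore at most $\theta^{-2}$ steps. ∎

### 5.3 Phase Three

**LEMMA 4.** *For some sequence of guesses, every $G_b$ $\eta$-imitates $F_b$ on every test.*

*Proof.* Make the guesses of Sections 5.1 and 5.2. The true large pieces then give a solution of (4.1), so the linear program is feasible.

Take any solution, and round the items independently. Each count in (4.2) is a sum of independent indicators with mean at most $L_b$. By the Chernoff bound, it violates (4.2) with probability at most $2\exp(-\theta^2L_b/3)$. There are at most $k(M+1)$ counts, and $L_b>L_0$, so these bounds sum to at most $1/2$. The method of pessimistic estimators [19] finds a valid rounding deterministically.

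Rebalancing changes each large $G_b$ by at most $\theta L_b$ items, and it makes every size exact. For large $b$, the error on a test thus has four sources: the predictor, the linear program, the rounding and the rebalancing. Together they contribute at most $4\theta\max(L_b,|N|)$. Lemma 2 gives this bound for small $b$ as well.

The signed errors of all the labels sum to zero, and $L_r$ is the largest size. So the error for $r$ is at most $4k\theta\max(L_r,|N|)=\eta\max(L_r,|N|)$. ∎

### 5.4 From imitation to distance

The next lemma is the only place in the proof of Theorem 1 where divisibility is used.

**LEMMA 5.** *Let $\Delta$ be invariant and $(\epsilon,\delta)$-divisible, and let $x,y,z,z'$ be labellings. Suppose that, for every class $U$ of $x$ and all labels $b,c$, the set $U\cap z'^{-1}(b)$ $(\delta/3)$-imitates $U\cap z^{-1}(b)$ on $U\cap y^{-1}(c)$. Then*
$$|\Delta(z',y)-\Delta(z,y)|\le2k^4\epsilon\max\{\Delta(x,z),\Delta(x,y)\}.$$

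*Proof.* We alter the pair $(z,y)$, by swaps inside the classes of $x$, until it has the table of the original pair $(z',y)$. Such swaps preserve the tables of $(x,z)$ and $(x,y)$, and hence preserve both of those distances.

Fix a class $U$. Let $T$ and $T'$ be the tables of $(z,y)$ and $(z',y)$ restricted to $U$. They have the same row sums and the same column sums.

*Moves.* A *move* of size $u$ subtracts $u$ from the entries $(b,c)$ and $(b',c')$, and adds $u$ to the entries $(b,c')$ and $(b',c)$. To carry it out, take $u$ items from each of the first two cells. We may then exchange either their $z$-labels or their $y$-labels.

Call a row or column *heavy* if its sum is at least $3u/\delta$. Suppose that rows $b$ and $b'$ are both heavy, and let $t$ be half of the smaller sum, rounded down. Then $t\ge u/\delta$. By divisibility and Lemma 1, exchanging the $z$-labels moves $z$ by at most
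$$\epsilon\,s_z(b,b',t)\le2\epsilon\Delta(x,z).$$
In the same way, if both columns are heavy, then exchanging the $y$-labels moves $y$ by at most $2\epsilon\Delta(x,y)$. In either case we call the move *cheap*.

*Cycles.* Regard the entries as edges between rows and columns. The matrix $T'-T$ has zero row and column sums. Unless it is zero, it therefore contains a simple cycle whose entries alternate in sign.

Let $u$ be the least absolute value on this cycle. We will add $u$ to $T$ on the positive edges and subtract $u$ on the negative edges. This moves entries only towards their values in $T'$, and it makes at least one more entry agree. So at most $k^2$ cycles are needed.

The cycle has two properties:

- (i) The current entry on each negative edge is at least $u$, because $T'\ge0$.
- (ii) Each edge has a heavy endpoint. Indeed, its original discrepancy was at least $u$, and by hypothesis it was at most $\delta/3$ times the larger of its row sum and column sum.

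*Splitting a cycle into cheap moves.* Choose a row $b$ on the cycle, taking one that is not heavy if possible. Let $(b,c)$ be its negative edge and $(b,c')$ its positive edge. Let $(b',c')$ be the negative edge at $c'$. By (i), the move on rows $b,b'$ and columns $c,c'$ is feasible.

This move is cheap. If $b$ is not heavy, then (ii) shows that $c$ and $c'$ are both heavy. Otherwise every row on the cycle is heavy, including $b$ and $b'$.

If the cycle has four edges, the move completes it. If not, what remains to be done is a shorter alternating cycle, in which the negative edge $(b',c)$ replaces the path $c,b,c',b'$. The move has just added $u$ to that entry, so (i) still holds. One of $c$ and $b'$ is heavy, so (ii) still holds. By induction, the cycle is completed in fewer than $k$ cheap moves.

Over all classes of $x$, we make fewer than $k^4$ cheap moves. By the triangle inequality, each changes the distance within the pair by at most $2\epsilon\max\{\Delta(x,z),\Delta(x,y)\}$. By invariance, the final distance is $\Delta(z',y)$. ∎

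**Proof of Theorem 1.** Given $\Delta$ and $z$, let $x$ be an input nearest to $z$. For every $i$, we have $\Delta(x,z)\le\Delta(z,y^i)$, and hence $\Delta(x,y^i)\le2\Delta(z,y^i)$. Apply Lemma 4 in each class of $x$ to obtain a list member $z'$. It has the size vector of $z$, and Lemma 5 gives the stated bound.

It remains to count the guesses. A small label of size $L\le L_0$ has at most
$$(M+1)^{1/\theta}\cdot n\cdot\Big(\frac{e(L\theta^{-2}+q_L)}L\Big)^L\le n\,M^{O(1/\theta)}(k/\theta)^{O(L_0)}$$
choices. A large label has at most $(2M+1)^{1/\theta^2}$. Both quantities are $(knm)^{O(\theta^{-2}\log(k/\theta))}$.

There are at most $k^2$ pieces, and Phase Zero contributes a factor $m(n+1)^{k^2}$. Each sequence of guesses takes polynomial time. Substituting $\theta=\delta/(12k)$ completes the proof. ∎

### 5.5 The median

Let $z$ be an optimal median, and let OPT be its *average* distance to the inputs. Obtain $z'$ by permuting the labels of $z$ uniformly at random within each atom.

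**LEMMA 6.** *Fix $x$, and let $y$ be a further independent uniform input. The hypothesis of Lemma 5 fails with probability at most $\epsilon$.*

*Proof.* Draw $w^1,\dots,w^S$ in advance, and take $y=w^{\tau+1}$. Fix a class $U$ of $x$ and labels $b,c$. Put
$$F=U\cap z^{-1}(b),\qquad G=U\cap z'^{-1}(b),\qquad N=U\cap y^{-1}(c).$$
Let $L=|F|=|G|$ and $\mu=\max(L,|N|)$. We may assume that $L\ge1$.

Let $f_j(v)$ be the density of $F$ in the atom of $v$ determined by $x,w^1,\dots,w^j$. The functions $f_j$ are projections of $\mathbf 1_F$ onto nested subspaces. Hence $\sum_j\|f_{j+1}-f_j\|_2^2\le L$.

Given $\tau$ and the sample, the mean of $|G\cap N|$ is $f_\tau(N)$, whereas $|F\cap N|=f_{\tau+1}(N)$. By Cauchy–Schwarz,
$$\mathbb E\,\frac{(f_{\tau+1}(N)-f_\tau(N))^2}{\mu^2}\le\mathbb E\,\frac{\|f_{\tau+1}-f_\tau\|_2^2}L\le\frac1S.$$

Next consider the conditional variance of $|G\cap N|$. This count is a sum of independent hypergeometric variables, one for each atom $A$. The variance of each is at most its mean, $f_\tau(A\cap N)$. It is zero unless $A$ meets $F$ and is split by $N$. In particular, the total variance is at most $L$, and this is at most $\mu^2/\Lambda$ when $L>\Lambda$.

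Suppose instead that $L\le\Lambda$. Atoms with more than $\Lambda$ items contribute at most $L|N|/\Lambda\le\mu^2/\Lambda$. Once the atom of an item has at most $\Lambda$ items, it can be split fewer than $\Lambda$ further times. So the remaining atoms contribute for at most $\Lambda^2$ of the $S$ values of $\tau$, and they then contribute at most $L\le\mu^2$.

In both cases,
$$\mathbb E\big[(|G\cap N|-|F\cap N|)^2/\mu^2\big]\le3/\Lambda.$$
Markov's inequality and a union bound over the $k^3$ triples $(U,b,c)$ bound the failure probability by $27k^3/(\Lambda\delta^2)\le\epsilon$. ∎

**Proof of Theorem 2.** The metric is $(2\epsilon,\delta)$-divisible. When the hypothesis of Lemma 5 holds, that lemma and the triangle inequality give
$$\Delta(z',y)-\Delta(z,y)\le4k^4\epsilon\,\big(\Delta(x,z)+\Delta(z,y)\big).$$
When it fails, the difference is still at most $\Delta(z,z')\le2\Delta(x,z)$, since $(x,z)$ and $(x,z')$ have the same table. Both $\Delta(x,z)$ and $\Delta(z,y)$ have expectation OPT. So the expected cost of $z'$ is at most $(1+(8k^4+2)\epsilon)\,\mathrm{OPT}$.

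We now round the counts of $z'$. In each atom, choose a most frequent label, and round every other count down to a member of $\Gamma$. Give the chosen label to the excess items, which we select uniformly at random. Each count loses at most a $\delta/6$ fraction. By symmetry, the result $z''$ is uniform among the labellings that obey one of the enumerated prescriptions.

Perform these relabellings in at most $k^3$ batches, one for each class $U$ of $x$, old label $b$ and new label $b'$. Consider a batch of $u\ge1$ items. In each atom concerned, $b'$ was at least as frequent as $b$. Both labels therefore began with at least $6u/\delta$ items of $U$, and both still have at least $3u/\delta$.

Choose $t$ as in the proof of Lemma 5. By strong divisibility and Lemma 1, the batch moves the current labelling by at most $2\epsilon$ times its distance from $x$. Consequently
$$\Delta(z',z'')\le\big((1+2\epsilon)^{k^3}-1\big)\Delta(x,z).$$
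For sufficiently small $\epsilon=\epsilon(k,\gamma)$, the expected cost of $z''$ is at most $(1+\gamma)\,\mathrm{OPT}$. The same then holds for the output.

There are at most $k^S$ atoms, and so at most $(k|\Gamma|^k)^{k^S}=O((\log n)^c)$ prescriptions. Each takes $O(nm)$ steps and $m$ evaluations. ∎

## 6 Metrics That Are Not Divisible

If $\Delta$ is $(\epsilon,\delta)$-divisible and $\Delta\le\Delta'\le D\Delta$, then $\Delta'$ is $(D\epsilon,\delta)$-divisible. So the first part of Theorem 3 follows from Theorem 1.

For the second part, we use a balanced variant of the Closest String reduction of Cygan *et al.* [11], proved in the Appendix. A subset of $I$ is *balanced* if it has $|I|/2$ elements.

**LEMMA 7.** *There is a constant $C$ with the following property. Take a graph on $\nu$ vertices, an integer $\kappa\ge4$, and a positive multiple $\ell$ of 32 with $\ell\ge C\log\nu$. In time $\mathrm{poly}(\kappa)2^{O(\ell)}$ one can construct balanced subsets $Y_1,\dots,Y_m$ of a set $I$ of size $L=\kappa\ell$, and an integer $d\le L/2$, such that:*

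1. *if the graph has a $\kappa$-clique, some balanced $Z$ has $|Z\triangle Y_i|\le2d$ for all $i$;*
2. *otherwise, every balanced $Z$ has $|Z\triangle Y_i|\ge2d+\ell/32$ for some $i$.*

We magnify this small gap into a factor of 2.

### 6.1 A scale at which divisibility fails

Since $\Delta$ is not divisible, there is a rational $\epsilon_0\in(0,1)$ for which Definition 1 fails for every $\delta$. Given $\kappa$, search for a violation with $\delta=1/(1000k^2\kappa)$. Let $t_0$ be the size of its larger swap. The time for this search depends only on $\kappa$.

Apply Lemma 7, with $\ell$ the least admissible multiple of $32t_0$. Replace each item of the violation by $4L/t_0$ copies. As $\Delta$ is scale-free, we obtain a labelling $z_0$, labels $b,b'$ with at least $2t$ items each, and sizes $t=4L$ and $u\le\delta t$, such that
$$\lambda:=s_{z_0}(b,b',u)>\epsilon_0\,s_{z_0}(b,b',t).$$
Apply Lemma 1, with $x$ the result of a swap of size $t$ in $z_0$. This gives
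$$s_{z_0}(b,b',v)\le2s_{z_0}(b,b',t)\le2\lambda/\epsilon_0\qquad\text{for all } v\le t.\tag{6.1}$$

Let $\Omega$ be the set of labellings with the size vector of $z_0$. For labels with at least $u$ items, put $\sigma(c,c')=s_{z_0}(c,c',u)$ and $\sigma(c,c)=0$. A $(c,c'')$-swap is a composition of a $(c,c')$-swap, a $(c',c'')$-swap and a $(c,c')$-swap. Hence
$$\sigma(c,c'')\le2\sigma(c,c')+\sigma(c',c'').$$

The function $\sigma$ takes fewer than $k^2$ positive values. So there is a number $\beta=\lambda4^{-j}$, with $1\le j\le k^2$, such that no value lies in $(\beta,4\beta]$. It follows that $\sigma\le\beta$ is an equivalence relation, and it separates $b$ from $b'$.

For $w\in\Omega$, let $P(w)$ be the partition obtained by merging the classes whose labels are equivalent. Labels with fewer than $u$ items are left unmerged. Put $h=k^2u$, and note that $4h\le16k^2\delta\kappa\ell<\ell/32$.

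**LEMMA 8.** *Let $w,w'\in\Omega$ satisfy $\Delta(w,w')\le\beta$. Every block of $P(w)$ with more than $h$ items differs in at most $h$ items from some block of $P(w')$.*

*Proof.* Delete the cells of the table of $(w,w')$ that have fewer than $u$ items. This deletes at most $h$ items.

Take two remaining cells, $(c_1,c_1')$ and $(c_2,c_2')$. Let $\pi$ exchange $u$ items of one with $u$ items of the other. Then $\pi$ moves $w$ by $\sigma(c_1,c_2)$, and it moves $w'$ by $\sigma(c_1',c_2')$. By invariance and the triangle inequality, these amounts differ by at most $2\beta$.

By the choice of $\beta$, the labels $c_1,c_2$ are equivalent exactly when $c_1',c_2'$ are. So the two partitions agree on the remaining items. ∎

### 6.2 The distorted metric

Call a pair $(w,w')\in\Omega^2$ *special* if its members differ by a $(b,b')$-swap of size at most $d$, possibly zero. Let $A=4^{k^2+1}$, and define
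$$\begin{aligned}
\rho(z,y)&=\min_{(w,w')\text{ special}}\big[\Delta(z,w)+\Delta(w',y)\big],\\
\Delta''&=\min\{A\Delta,\ \lambda+A\rho,\ 2\lambda\},\\
\Delta'&=\max\{\Delta,\ (2/\epsilon_0)\Delta''\}.
\end{aligned}$$

These functions are symmetric and invariant. To check the triangle inequality for $\Delta''$, consider two sides of a triangle. If both are at least $\lambda$, use $\Delta''\le2\lambda$. Otherwise one of them equals $A\Delta$, and it suffices to note that each of the three terms is $A$-Lipschitz with respect to $\Delta$ in each argument.

So $\Delta'$ is an invariant metric with $\Delta\le\Delta'\le D\Delta$. Here $D=2A/\epsilon_0$ does not depend on $\kappa$. The values of $\Delta'$ can be computed by enumerating the $n^{O(k^4)}$ joint tables of four labellings.

Identify $I$ with $L/2$ items from class $b$ of $z_0$ together with $L/2$ items from class $b'$. For balanced $Z\subseteq I$, let $y(Z)\in\Omega$ give label $b$ to $Z$, give label $b'$ to $I\setminus Z$, and agree with $z_0$ elsewhere. The inputs are $y^i=y(Y_i)$.

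**Proof of Theorem 3, part 2.** Suppose that the graph has a $\kappa$-clique, and take $Z$ from Lemma 7. Every pair $(y(Z),y^i)$ is special, so $\Delta''\le\lambda$ on it. With (6.1), this shows that $y(Z)$ has radius at most $2\lambda/\epsilon_0$ under $\Delta'$.

Conversely, suppose that some $z$ has radius below $4\lambda/\epsilon_0$. Then $\Delta''(z,y^i)<2\lambda$ for every $i$. So there is a special pair $(w_i,w_i')$, possibly $(y^i,y^i)$, with
$$\Delta(z,w_i)+\Delta(w_i',y^i)<2\lambda/A\le\beta/2.$$
In particular, $\Delta(y^i,w_i')\le\beta$ and $\Delta(w_i,w_1)\le\beta$.

Let $X_i$ be the block of $P(y^i)$ that contains class $b$, so that $X_i\cap I=Y_i$. Follow this block along the chain $y^i,w_i',w_i,w_1$. The first and last steps use Lemma 8. In the middle step, take the block with the same labels; this preserves the size and changes at most $2d$ items. We arrive at a block $Q_i$ of $P(w_1)$ with
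$$|Q_i\triangle X_i|\le2d+2h\le2L,\qquad\big||Q_i|-|X_i|\big|\le2h.$$

All the $X_i$ share the items of class $b$ outside $I$, of which there are at least $7L$. Each $Q_i$ contains more than half of these. The $Q_i$ are therefore one and the same block, $Q$.

Put $Z=Q\cap I$. The last display shows that $|Z\setminus Y_i|$ and $|Y_i\setminus Z|$ are both at most $d+2h$. Make $Z$ balanced, either by adding elements or by deleting them. One of the two bounds survives, and the two differences now have equal size. Hence
$$|Z\triangle Y_i|\le2d+4h<2d+\ell/32\qquad\text{for all } i.$$
By Lemma 7, the graph has a $\kappa$-clique.

The construction takes time $f(\kappa)\nu^{O(1)}$, for a computable $f$. A polynomial-time algorithm with ratio below 2 would therefore place Clique in FPT. ∎

## 7 Conclusions

For clusterings with boundedly many clusters, an approximation scheme requires only the triangle inequality, invariance and divisibility. One list of candidates serves all metrics with the same divisibility parameters, and all the objectives of Corollary 1.

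Two limitations remain. First, the general theorem bounds the number of clusters in the inputs, and we have removed that bound only for the Mirkin metric, VI and their normalisations. Second, Theorem 3 concerns the centre objective under constant distortion. It does not say that every indivisible metric is itself hard, and it leaves the exact boundary for the median open.

## A Proofs

### A.1 Proof of Proposition 1

Let classes $b$ and $b'$ have sizes $p,q\ge2t$, and let $1\le u\le\delta t$. Write $a$ for the cost of relabelling $u$ items from $b$ to $b'$, and $s$ for the cost of a swap of size $t$. We must show that $a/s$ tends to zero with $\delta$, uniformly.

**Counting metrics.** The Hamming distance counts the items whose labels differ. The misclassification distance is the least number of items whose deletion makes the two clusterings equal. For both, $a\le u$ and $s=2t$.

The van Dongen distance is $2n$ minus the sum of the row maxima and column maxima of the table. Here $a\le2u$ and $s=4t$.

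For the Mirkin metric, $a\le u(p+q)$ and $s=2t(p+q-2t)\ge t(p+q)$.

**Variation of information.** We scale entropies by $n$. Thus $H(z\mid y)=\sum_v\ln(|Y_v|/|Y_v\cap Z_v|)$, where $Y_v$ and $Z_v$ are the classes containing $v$. By definition, $\mathrm{VI}(z,y)=H(z\mid y)+H(y\mid z)$.

The binary entropy of $\alpha$ lies between $\alpha\ln(1/\alpha)$ and $\alpha\ln(e/\alpha)$. Hence
$$a\le u\ln\frac{2ep}u+u\ln\frac{2eq}u,\qquad s\ge2t\Big(\ln\frac pt+\ln\frac qt\Big).$$
Since $p/t,q/t\ge2$, this gives $a/s\le(\delta/2)\log_2(4e/\delta)$.

**The $\chi^2$ distance.** This is the Frobenius distance between the orthogonal projections onto the spans of the cluster indicators. Its square is the total number of clusters in the two clusterings, minus $2\sum_{Z,Y}|Z\cap Y|^2/(|Z||Y|)$.

Put $\alpha=t/p+t/q\le1$. Then $s^2=4\alpha-2\alpha^2\ge2\alpha$, while $a^2\le2(u/p+u/q)$. So $a/s\le\sqrt\delta$.

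**Normalised metrics.** The remaining three metrics have the form
$$\frac{2\Delta(z,y)}{\Delta(z,o)+\Delta(y,o)+\Delta(z,y)},$$
where $0/0=0$ and $o$ is fixed by every permutation of the items:

- for the Jaccard distance, $\Delta$ is Hamming and $o$ is the empty set;
- for the pair-counting Jaccard distance, $\Delta$ is Mirkin and $o$ consists of singletons;
- for normalised VI, $\Delta$ is VI and $o$ has one cluster.

Let $a$ and $s$ refer to $\Delta$, and put $\omega=\Delta(z,o)$. Then $0<s\le2\omega$. The normalised swap costs $2s/(2\omega+s)\ge s/(2\omega)$. By the triangle inequality, the normalised relabelling costs at most $a/\omega$. So normalisation at most doubles the ratio. ∎

### A.2 Proof of Corollary 2

Let $K>k$, and consider an input $y$ with more than $K$ clusters. Call all but its $K$ largest clusters *minor*, and let $q$ be the largest size of a minor cluster. Let $B$ consist of the minor clusters together with $q$ items from each other cluster. Then $|B|\ge Kq$, and no cluster of $y$ has more than $q$ items in $B$.

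Below, $z$ is any clustering with at most $k$ clusters.

**Mirkin.** Form $\hat y$ by breaking the minor clusters into singletons. Within $B$, the input $y$ joins at most $|B|(q-1)/2$ pairs, and these include every pair counted by $\Delta(y,\hat y)$. The clustering $z$ joins at least $|B|(|B|/k-1)/2$ pairs there. Therefore
$$\Delta(z,y)\ge(K/k-1)\,q|B|/2\ge(K/k-1)\,\Delta(y,\hat y).$$
So $\Delta(z,\hat y)$ approximates $\Delta(z,y)$ with relative error at most $1/(K/k-1)$.

Encode $\hat y$ with $K+1$ labels, where items with the last label are singletons. The Mirkin metric on these labellings is invariant. It is also divisible. Swaps between ordinary labels were treated above. A swap of size $t\le p/2$ between the last label and an ordinary class of size $p$ costs $t(2p-t-1)$, which lies in $[tp,2tp]$.

**VI.** Form $\hat y$ by merging the minor clusters into one. From $\mathrm{VI}(z,y)=2H(z\mid y)+H(y)-H(z)$, we get
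$$\mathrm{VI}(z,\hat y)+H(y\mid\hat y)-\mathrm{VI}(z,y)=2\big[H(z\mid\hat y)-H(z\mid y)\big]\in[0,\,2|B|\ln k].$$
Scaled conditional entropy does not increase when items are deleted. Restricting to $B$ therefore gives
$$\mathrm{VI}(z,y)\ge H(y\mid z)\ge|B|(\ln K-\ln k).$$
So $\mathrm{VI}(z,\hat y)$, plus a nonnegative quantity independent of $z$, approximates $\mathrm{VI}(z,y)$ with relative error at most $2\ln k/\ln(K/k)$.

In both cases, choose $K$ sufficiently large in terms of $k$ and $\gamma$, and leave inputs with at most $K$ clusters unchanged. Apply Theorem 1 to the inputs $\hat y$, with $K+1$ labels and sufficiently small $\delta$. The counterpart of $z$ has the same size vector, so it too has at most $k$ clusters. The estimates above therefore apply to both, which proves the corollary. ∎
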